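\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,mathtools,bm}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\Par}{Par}
\DeclareMathOperator{\dist}{dist}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\one}{\bm{1}}
\newcommand{\eps}{\varepsilon}
\spnewtheorem{assumption}{Assumption}{\bfseries}{\itshape}

\begin{document}
\title{Local Gradient Normalization Turns Decentralized Convex Optimization into a Brouwer Fixed-Point Problem}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Local Normalization and Brouwer Fixed Points}
\institute{}
\maketitle

\begin{abstract}
We study decentralized convex optimization in which each agent rescales its gradient estimate by a function of its own gradient norms, as the parameter-free zeroth-order method D-POEM does. For smooth strongly convex losses whose mean-square gradient norms stay away from zero, we prove that D-POEM follows an explicit differential equation in logarithmic time. It can converge only to a \emph{balanced point}, a minimizer of the weighted objective defined by the stepsizes at that same point. With $n\ge3$ agents and noise-free losses, the equation can reproduce, up to a constant change of speed, any smooth flow on $\R^{n-1}$ that is the standard contraction outside a ball. Three agents can therefore cycle forever with probability arbitrarily close to one, which refutes the rate claimed for D-POEM.

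Balanced points are also hard to find by any method. Fix $n\ge3$ and any continuous, piecewise smooth, nonconstant rescaling rule, such as normalization or clipping. On noise-free instances of the above class, the worst-case first-order oracle complexity of finding an $\eps$-balanced point is $\widetilde\Theta(\eps^{-(n-2)/2})$, against $O(\log(1/\eps))$ for a constant rule. When $n$ grows, the problem is PPAD-hard for convex quadratics on a cube at inverse-polynomial accuracy. One guarantee survives: for convex Lipschitz losses, block averages of the D-POEM iterates approach weak Pareto optimality at an average rate of $\widetilde O(T^{-1/4})$.
\keywords{Decentralized convex optimization \and Parameter-free method \and Gradient-free optimization \and Fixed-point complexity.}
\end{abstract}

\section{Introduction}

In decentralized optimization, the agents of a network minimize the average of their private losses by exchanging messages with their neighbors. A parameter-free method must also choose stepsizes from data, and each agent sees only its own data. The cheapest design lets every agent normalize its step by the size of its own gradients and then mix its iterate as usual.

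On one machine, such normalization underlies DoG \cite{dog} and its zeroth-order counterpart POEM \cite{poem}. Chen and Rogozin \cite{dpoem} carried it to networks. Their method, D-POEM, gossips a radius estimate but keeps each gradient accumulator private. They state an $\widetilde O(T^{-1/2})$ rate for the average loss, and ask for lower bounds and for a variant with no scalar consensus at all. Behind this lies a basic question: what does a network compute when its agents adapt on their own?

Earlier work shows that the outcome can be biased. Unequal fixed amounts of local progress lead to a reweighted objective \cite{fednova}. Local adaptive optimizers can miss the true solution \cite{dadam,localadapt}, as can locally orthogonalized updates \cite{suda}, and a clipped gradient field need not be a gradient field \cite{song}. Methods that reach the true solution coordinate their stepsizes or correct for them \cite{dadam,cks,ksg,localadapt}. These results leave open the hope that, on convex losses, a locally normalized method still converges quickly to the solution of some other tractable problem. We show that this hope fails. To our knowledge, neither the possible dynamics nor the complexity of the rest points has been determined before.

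Our contributions are as follows.
\begin{itemize}
\item For smooth strongly convex losses with nonvanishing mean-square gradient norms, we derive the limit dynamics of D-POEM on any connected network (Theorem~\ref{thm:limit}). With $n\ge3$ agents these dynamics are essentially arbitrary in dimension $n-1$, even without oracle noise (Theorem~\ref{thm:universal}). A three-agent cycle refutes the rate of \cite{dpoem} (Corollary~\ref{cor:cycle}).
\item We prove a dichotomy for continuous, piecewise smooth rules that rescale a gradient by a function of its norm. A constant rule gives a convex problem. For \emph{every} other rule and fixed $n\ge3$, finding an approximate rest point of a noise-free instance has worst-case oracle complexity $\widetilde\Theta(\eps^{-(n-2)/2})$ (Theorem~\ref{thm:oracle}). For growing $n$ it is PPAD-hard already for convex quadratics on a cube (Theorem~\ref{thm:ppad}).
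\item For convex Lipschitz losses we prove a replacement guarantee for D-POEM: block averages of its iterates become weakly Pareto optimal, at an average rate of $\widetilde O(T^{-1/4})$ with high probability (Theorem~\ref{thm:pareto}).
\end{itemize}

Several ideas come from elsewhere. The limit theorem uses the differential-equation method of stochastic approximation \cite{benaim,borkar}. Theorem~\ref{thm:universal} is analogous to the Sonnenschein--Mantel--Debreu theorem on aggregate demand \cite{debreu}, and it places the dynamics on an attracting simplex as Smale did for competing species \cite{smale}. The complexity bounds are reductions to and from known results on fixed points \cite{chendeng,chenteng,pp}, a subject that goes back to \cite{hpv}. The main new tool is Lemma~\ref{lem:realize}, which shows that convexity leaves the agents' gradient norms essentially free along a piece of the Pareto set.

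\section{Problem Setup}

The nominal problem of the network is
\begin{equation}\label{eq:problem}
\min_{x\in\cX} f(x):=\frac1n\sum_{i=1}^n f_i(x),\qquad f_i(x):=\E\,F_i(x;\xi_i),
\end{equation}
and $x^\star$ denotes a minimizer. Agent $i$ may draw a sample $\xi_i$ and evaluate $F_i(\cdot;\xi_i)$ at two points. An instance is \emph{noise-free} if $F_i=f_i$ for all $i$. Communication uses a symmetric doubly stochastic matrix $W=(w_{ij})$ with $\sigma:=\norm{W-\frac1n\one\one^\top}_2<1$. For a probability vector $p$ we write $f_p:=\sum_ip_if_i$.

\begin{assumption}\label{ass:domain}
$\cX\subset\R^d$ is a compact convex set of diameter $D>0$.
\end{assumption}

\begin{assumption}\label{ass:lip}
Each $F_i(\cdot;\xi_i)$ is convex and $L$-Lipschitz on the set $\cX^+$ of points within distance $D\sqrt d$ of $\cX$.
\end{assumption}

\begin{assumption}\label{ass:regular}
Each $\nabla F_i(\cdot;\xi_i)$ is $\beta$-Lipschitz on $\cX^+$, each $f_i$ is $\alpha$-strongly convex on $\cX$, and
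\[
s_i(x):=\bigl(\E\norm{\nabla F_i(x;\xi_i)}^2\bigr)^{1/2}\ge\underline s>0\qquad\text{for }x\in\cX.
\]
\end{assumption}

The first two assumptions are the setting of \cite{dpoem}, with the query region made explicit. The third describes a benign subclass of that setting.

\begin{definition}\label{def:balanced}
A \emph{rule} is a continuous function $\omega:(0,\infty)\to(0,\infty)$ that is piecewise $C^2$, with finitely many pieces, each $C^2$ up to its breakpoints. The \emph{weights} and the \emph{balance gap} at $x\in\cX$ are
\[
p_i(x):=\frac{\omega(s_i(x))}{\sum_j\omega(s_j(x))},\qquad
\gap(x):=f_{p(x)}(x)-\min_{z\in\cX}f_{p(x)}(z).
\]
The point $x$ is \emph{$\eps$-balanced} if $\gap(x)\le\eps$, and \emph{balanced} if $\gap(x)=0$.
\end{definition}

For a constant rule, $\gap(x)=f(x)-f(x^\star)$. Normalization is $\omega(s)=1/s$, and clipping at level $c$ is $\omega(s)=\min\{1,c/s\}$. On a noise-free instance, the balanced points are exactly the fixed points of
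\[
x\mapsto\Pi_\cX\Bigl(x-\frac\eta n\sum_i\omega(\norm{\nabla f_i(x)})\nabla f_i(x)\Bigr),
\]
for any $\eta>0$, where $\Pi_\cX$ is the Euclidean projection.

Under Assumptions~\ref{ass:domain}--\ref{ass:regular}, each $s_i$ is $\beta$-Lipschitz, and the minimizers $x,x'$ of $f_p,f_{p'}$ over $\cX$ satisfy
\begin{equation}\label{eq:stability}
\norm{x-x'}\le (L/\alpha)\norm{p-p'}_1 .
\end{equation}
A balanced point then exists by Brouwer's theorem.

\section{Method}

We recall D-POEM from \cite{dpoem}. It starts from $x_{i,0}=x_0\in\cX$, $\bar r_{i,-1}=r_\epsilon\in(0,D]$ and $G_{i,-1}=d\,t_0$. In round $t\ge0$, agent $i$ draws a fresh sample $\xi_{i,t}$ and a uniform unit vector $v_{i,t}$, and computes
\begin{align*}
\hat r_{i,t}&=\max\{\bar r_{i,t-1},\norm{x_{i,t}-x_0}\},\qquad
\bar r_{i,t}=\textstyle\sum_jw_{ij}\hat r_{j,t},\\
\mu_{i,t}&=\bar r_{i,t}\sqrt{d/(t+1)},\\
g_{i,t}&=\frac{d}{2\mu_{i,t}}\bigl(F_i(x_{i,t}+\mu_{i,t}v_{i,t};\xi_{i,t})-F_i(x_{i,t}-\mu_{i,t}v_{i,t};\xi_{i,t})\bigr)v_{i,t},\\
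G_{i,t}&=G_{i,t-1}+\norm{g_{i,t}}^2,\qquad \eta_{i,t}=\bar r_{i,t}/\sqrt{G_{i,t}},\\
x_{i,t+1}&=\Pi_\cX\bigl(\textstyle\sum_jw_{ij}x_{j,t}-\eta_{i,t}g_{i,t}\bigr).
\end{align*}
The original initialization is $t_0=r_\epsilon^2/d$. Allowing any $t_0>0$ is only a change of units: the original method applied to the losses $\gamma F_i$ has the same iterates as this recursion with $t_0=r_\epsilon^2/(d\gamma^2)$.

We write $\bar x_t:=\frac1n\sum_ix_{i,t}$, $r_t:=\frac1n\sum_i\bar r_{i,t}$ and
\[
m_t:=t+t_0,\qquad a_{i,t}:=\frac{G_{i,t-1}}{d\,m_t},\qquad a_t:=(a_{1,t},\dots,a_{n,t}),
\]
so that $a_0=\one$. The iterates move by about $t^{-1/2}$ per round, whereas $a_t$ moves by about $t^{-1}$. The iterates therefore have time to minimize the objective in which agent $i$ has weight $a_{i,t}^{-1/2}$. Accordingly, for $a\in(0,\infty)^n$ let
\[
X(a):=\argmin_{x\in\cX}\sum_ia_i^{-1/2}f_i(x),\qquad S(a):=\bigl(s_i(X(a))^2\bigr)_{i=1}^n,
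\]
and let $\Psi_\tau$ be the flow of
\begin{equation}\label{eq:ode}
\dot a=S(a)-a .
\end{equation}
In statements about D-POEM, balance always refers to the rule $\omega(s)=1/s$.

\section{Main Results}

The proofs are collected in Appendix~\ref{app:proofs}. We first make the separation of time scales rigorous. For $H>0$ let
\[
e_t(H):=\max\bigl\{\norm{a_{t'}-\Psi_{\log(m_{t'}/m_t)}(a_t)}:\ t'\ge t,\ m_{t'}\le e^Hm_t\bigr\}.
\]

\begin{theorem}[Limit dynamics]\label{thm:limit}
Let Assumptions~\ref{ass:domain}--\ref{ass:regular} hold.
\begin{enumerate}
\item[(a)] Almost surely, $x_{i,t}-X(a_t)\to0$ for every $i$, and $e_t(H)\to0$ for every $H$. Almost surely, if the iterates converge, their limit is balanced.
\item[(b)] For every $H$, $\sup_{t\ge0}e_t(H)\to0$ in probability as $t_0\to\infty$.
\end{enumerate}
\end{theorem}

Everything now depends on which maps $S$ can arise from convex losses. Let $n\ge3$ and $k:=n-1$, and write points of $\R^{n+1}$ as $x=(u,y)\in\R^k\times\R^2$. Define
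\[
\lambda_j(u):=\tfrac1n+u_j\quad(j\le k),\qquad \lambda_n(u):=\tfrac1n-\textstyle\sum_{j\le k}u_j,
\]
and, for $0<\rho<1$, the polytope
\[
Q_\rho:=\{u\in\R^k:\ |\lambda_j(u)-\lambda_n(u)|\le\rho\,\lambda_n(u)\text{ for all }j\le k\}.
\]
Thus $\lambda(u)$, $u\in Q_\rho$, runs through the nearly uniform probability vectors. The next lemma lets us prescribe the gradient norms at the corresponding weighted minimizers, with detail on an arbitrarily fine scale $h$, at a condition number that does not depend on $h$.

\begin{lemma}[Prescribing gradient norms]\label{lem:realize}
There is $\theta\in(0,\frac1{200}]$, depending only on $n$, with the following property. Let $0<\rho\le\theta$ and $0<h\le1$, and let $\phi,\phi^0:Q_{2\rho}\to[1-\theta,1+\theta]^n$ be $C^2$ maps with
\[
\norm{\phi-\phi^0}\le Bh,\qquad \norm{\nabla\phi},\ \norm{\nabla\phi^0},\ \norm{\nabla^2\phi^0}\le B,\qquad\norm{\nabla^2\phi}\le B/h .
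\]
Then there are $C^2$ functions $f_1,\dots,f_n$ on $\R^{n+1}$ such that:
\begin{enumerate}
\item[(a)] $\frac\theta2I\preceq\nabla^2f_i\preceq\beta I$, where $\beta$ depends only on $n,\rho,B$.
\item[(b)] For $u\in Q_\rho$, the point $(u,0)$ minimizes $f_{\lambda(u)}$ over $\R^{n+1}$, and $\norm{\nabla f_i(u,0)}=\phi_i(u)$.
\item[(c)] Given $\phi^0,\rho,B,h$, the values and gradients of the $f_i$ at $(u,y)$ are determined by $\phi(u)$ and $\nabla\phi(u)$. They do not depend on $\phi$ if $u\notin Q_{2\rho}$.
\end{enumerate}
\end{lemma}

With this freedom, \eqref{eq:ode} can simulate other flows. By an \emph{attractor} we mean a compact invariant set that uniformly attracts some compact neighborhood of itself.

\begin{theorem}[Arbitrary dynamics]\label{thm:universal}
Let $n\ge3$, let $V$ be a smooth vector field on $\R^{n-1}$ with $V(u)=-u$ for $\norm u\ge1$, and let $\Theta_\tau$ be its flow. There are $\nu>0$ and a noise-free instance on a polytope $\cX\subset\R^{n+1}$ that satisfies Assumptions~\ref{ass:domain}--\ref{ass:regular}, has $x^\star=0$ and $\norm{\nabla f_i}\in[0.99,1.01]$ on $\cX$, and has the following properties for all $W,x_0,r_\epsilon$. Write $x_{i,t}=(u_{i,t},y_{i,t})$.
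\begin{enumerate}
\item[(a)] For every $t_0$, almost surely $y_{i,t}\to0$ and, for every $H$,
\[
\max_{t\le t'\le e^Ht}\norm{u_{i,t'}-\Theta_{\nu\log(t'/t)}(u_{i,t})}\to0 .
\]
\item[(b)] If $\mathcal A$ is an attractor of $V$ and $\dist(\Theta_\tau(0),\mathcal A)\to0$, then the probability that $\dist(u_{i,t},\mathcal A)\to0$ for all $i$ tends to one as $t_0\to\infty$.
\item[(c)] For $\norm u\le1$, the point $(u,0)$ is interior to $\cX$, and it is balanced if and only if $V(u)=0$.
\end{enumerate}
\end{theorem}

One might try to restore convergence by adding momentum, changing the schedule or shortening the memory of the accumulators. The next theorem limits every such repair that keeps the same rest points. An \emph{oracle call} now returns the exact values and gradients of all $n$ losses at one point, and communication is free.

\begin{theorem}[Oracle complexity]\label{thm:oracle}
Fix $n\ge3$ and a nonconstant rule $\omega$. Consider noise-free instances satisfying Assumptions~\ref{ass:domain}--\ref{ass:regular}, and let $\eps\to0$.
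\begin{enumerate}
\item[(a)] There are a polytope $\cX\subset\R^{n+1}$ and constants $L,\alpha,\beta,\underline s$, depending only on $n$ and $\omega$, for which every randomized algorithm that finds an $\eps$-balanced point with probability $2/3$ needs $\Omega(\eps^{-(n-2)/2})$ oracle calls in the worst case.
\item[(b)] For any $\cX$ and any $L,\alpha,\beta,\underline s$, a deterministic algorithm finds an $\eps$-balanced point with $O(\eps^{-(n-2)/2}\log(1/\eps))$ oracle calls.
\end{enumerate}
The hidden constants may depend on all these data, but not on $\eps$.
\end{theorem}

For a constant rule, projected gradient descent needs $O(\log(1/\eps))$ calls on the same instances. For every other rule, the best worst-case rate for the balance gap is $T^{-2/(n-2)}$ up to logarithms. This is slower than $T^{-1/2}$ from seven agents on, and it is $T^{-1/9}$ for twenty agents.

\begin{remark}
The hard instances in (a) have only interior balanced points, and $\gap(x)\le\norm{\nabla f_{p(x)}(x)}^2/(2\alpha)$. Hence $\sum_i\omega(\norm{\nabla f_i})\nabla f_i$ has a zero in $\cX$, but finding a point of $\cX$ where its norm is at most $\eps$ takes $\Omega(\eps^{-(n-2)})$ calls. For $\omega(s)=1/s$, such zeros are the directional equilibria studied in collective decision-making \cite{garg}.
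\end{remark}

When the number of agents grows, the difficulty persists even if the losses are explicit quadratics.

\begin{theorem}[Quadratic losses]\label{thm:ppad}
Let $\cX=[0,1]^n$, and let the sample losses be convex quadratics with rational coefficients of size polynomial in $n$. The following problems are PPAD-hard for a sufficiently small constant $c>0$.
\begin{enumerate}
\item[(a)] For any fixed nonconstant rule, with $c$ depending on the rule: find a $cn^{-6}$-balanced point of a noise-free instance whose gradients do not vanish on $\cX$.
\item[(b)] With two equally likely samples per agent: find $x\in\cX$ such that $\max_{z\in\cX}\ip{A(x)}{x-z}\le c$, where
\[
A_j(x):=\sum_i\frac{\partial_jf_i(x)}{\bigl(\E\,\partial_jF_i(x;\xi_i)^2\bigr)^{1/2}}
\]
and all denominators are at least one.
\end{enumerate}
\end{theorem}

Part (b) concerns the coordinatewise form of the balance condition, which is the one suggested by diagonal AdaGrad and Adam.

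Finally, we turn to what D-POEM does achieve. Its weights need not settle, but they move slowly, so the iterates nearly minimize \emph{some} weighted objective most of the time. Let
\[
\Par(x):=\max_{z\in\cX}\min_i\bigl(f_i(x)-f_i(z)\bigr)
\]
be the largest improvement available to all agents simultaneously. It vanishes exactly at the weakly Pareto optimal points.

\begin{theorem}[Pareto guarantee]\label{thm:pareto}
Let Assumptions~\ref{ass:domain} and~\ref{ass:lip} hold. Run D-POEM with its original initialization for $T=MN\ge(r_\epsilon/L)^2$ rounds, and let $\hat x_1,\dots,\hat x_M$ be the averages of $\bar x_t$ over the consecutive blocks of $N$ rounds. With probability at least $1-\delta$,
\[
\frac1M\sum_{l=1}^M\Par(\hat x_l)\le C\Lambda^2LD\left(\frac1M+\Bigl(M+\frac n{1-\sigma}\Bigr)\sqrt{\frac dT}\right),
\]
where $C$ is an absolute constant and $\Lambda:=\log\bigl(3ndT(D+L)/(\delta r_\epsilon)\bigr)$.
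\end{theorem}

For $T\ge d$ and $M$ of order $(T/d)^{1/4}$, the bound is $\widetilde O\bigl(LD(d/T)^{1/4}\bigr)$ plus a network term of order $T^{-1/2}$.

\section{A Three-Agent Example}

Take $n=3$ and use polar coordinates $(R,\varphi)$ centered at $(\frac14,0)\in\R^2$. On the disk $R\le\frac12$, let $V$ be the smooth field given by
\[
\dot R=R\bigl(\tfrac1{64}-R^2\bigr),\qquad\dot\varphi=1,
\]
and extend it smoothly so that $V(u)=-u$ for $\norm u\ge1$. The circle $R=\frac18$ is an attractor, and it attracts the origin. It contains no zero of $V$ and lies in the half-plane $u_1\ge\frac18$.

\begin{corollary}\label{cor:cycle}
There are three noise-free losses on a polytope in $\R^4$, satisfying Assumptions~\ref{ass:domain}--\ref{ass:regular}, with the following property. For all $W,x_0,r_\epsilon$ and $\delta>0$, there is $\gamma>0$ such that the original D-POEM, run on $\gamma f_1,\gamma f_2,\gamma f_3$, behaves as follows with probability at least $1-\delta$. Its iterates approach a circle and have no limit. Their balance gap and function gap stay bounded away from zero in the limit, and so does the function gap of the averaged output of \cite{dpoem}. In particular, \cite[Theorem~2]{dpoem} is false as stated.
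\end{corollary}

The argument in \cite{dpoem} breaks in the proof of its Lemma~1. There, $\sqrt{G_{i,k}}$ is replaced by its maximum over the agents, although it multiplies a difference of squared distances that can be negative. This step erases the agents' unequal weights. Our example needs heterogeneous losses, so it does not conflict with the experiments of \cite{dpoem}, which split the data i.i.d.

\section{Conclusion and Discussion}

Rescaling gradients by their local norms before averaging replaces a convex minimization problem by a fixed-point problem in the agents' weights. With $n\ge3$ agents, that problem is as general as Brouwer's in dimension $n-1$, both in the dynamics it allows D-POEM and in its oracle complexity. Problem \eqref{eq:problem} itself remains easy on the same instances, so the difficulty is created entirely by the stepsize rule. Convexity still guarantees approximate Pareto optimality.

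\paragraph{Discussion.}
The results are worst-case. The condition number in Theorem~\ref{thm:oracle} is a constant depending on $n$ and $\omega$, and we have not determined how small it can be. We do not know whether the exponent $1/4$ in Theorem~\ref{thm:pareto} is sharp. For coordinatewise normalization we proved hardness but no limit theorem, and we did not treat spectral normalization. Finally, the lower bounds do not apply to methods that combine local stepsizes with a correction restoring the rest points of \eqref{eq:problem}. They explain why such a correction matters even to a user who would accept a biased answer.

\appendix
\section{Proofs}\label{app:proofs}

\subsection{Auxiliary results}

Let $\bm e_1,\dots,\bm e_k$ be the standard basis of $\R^k$. A \emph{discrete Brouwer function} on the grid $\{-N,\dots,N\}^k$ is a map $\mathsf b$ into $\{0,\pm\bm e_1,\dots,\pm\bm e_k\}$ with two properties: $z+\mathsf b(z)$ always lies in the grid, and $\norm{\mathsf b(z)-\mathsf b(z')}_\infty\le1$ whenever $\norm{z-z'}_\infty\le1$. Every such function has a zero.

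\begin{lemma}[\cite{chenteng,chendeng}]\label{lem:brouwer}
Fix $k\ge2$.
\begin{enumerate}
\item[(a)] A randomized algorithm that finds a zero of any discrete Brouwer function with probability $2/3$ needs $\Omega(N^{k-1})$ evaluations in the worst case.
\item[(b)] For a self-map $\Phi$ of a $k$-dimensional cube with a fixed Lipschitz constant, $O(\delta^{-(k-1)})$ evaluations suffice to find deterministically a point with $\norm{\Phi(\zeta)-\zeta}\le\delta$.
\end{enumerate}
\end{lemma}

Part (a) is due to Chen and Teng. A zero can be verified with one evaluation, so its bounded-error and zero-error forms are equivalent. Part (b) is due to Chen and Deng.

\begin{lemma}[Threshold games \cite{pp,pure}]\label{lem:threshold}
For some rational $\eps_0\in(0,\frac16)$, the following problem is PPAD-hard. Given a directed graph on $\{1,\dots,m\}$, write $\Sigma_j(u):=\sum_{l\to j}u_l$, and find $u\in[0,1]^m$ such that, for every $j$,
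\[
\Sigma_j(u)>\tfrac12+\eps_0\ \Rightarrow\ u_j\le\eps_0,\qquad
\Sigma_j(u)<\tfrac12-\eps_0\ \Rightarrow\ u_j\ge1-\eps_0 .
\]
\end{lemma}

For D-POEM, $\E_t$ denotes expectation conditional on the rounds before $t$. The radii of round $t$ are determined by those rounds. Note that $\norm{g_{i,t}}\le Ld$ and $\mu_{i,t}\le\mu_t:=D\sqrt{d/(t+1)}$. Define nonnegative quantities by
\begin{align*}
\varrho_t^2&:=\textstyle\sum_i(\bar r_{i,t}-r_t)^2, & E_t^2&:=\textstyle\sum_i\eta_{i,t}^2\norm{g_{i,t}}^2,\\
\Gamma_t^2&:=\textstyle\sum_i\norm{x_{i,t}-\bar x_t}^2, & \Delta_t(z)&:=\textstyle\sum_i\norm{x_{i,t}-z}^2 .
\end{align*}

\begin{lemma}\label{lem:basic}
Under Assumptions~\ref{ass:domain} and~\ref{ass:lip}, all radii lie in $[r_\epsilon,D]$, the sequence $r_t$ is nondecreasing, and for all $z\in\cX$,
\begin{gather}
\sum_t\frac{\varrho_t}{r_t}\le\frac n{1-\sigma}\log\frac D{r_\epsilon},\qquad
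\Gamma_0=0,\qquad\Gamma_{t+1}\le\sigma\Gamma_t+E_t,\label{eq:consensus}\\
2\sum_i\eta_{i,t}\ip{g_{i,t}}{x_{i,t}-z}\le\Delta_t(z)-\Delta_{t+1}(z)+E_t^2+4E_t\Gamma_t .\label{eq:descent}
\end{gather}
\end{lemma}

\begin{proof}
The range of the radii follows by induction. The numbers $\hat r_{i,t}-\bar r_{i,t-1}$ are nonnegative and sum to $n(r_t-r_{t-1})$. Hence $r_t$ is nondecreasing and $\varrho_t\le\sigma\varrho_{t-1}+n(r_t-r_{t-1})$. Divide by $r_t$, use $1-r_{t-1}/r_t\le\log(r_t/r_{t-1})$, and sum.

The point $x_i':=\sum_jw_{ij}x_{j,t}$ lies in $\cX$, so $\norm{x_{i,t+1}-x'_i}\le\eta_{i,t}\norm{g_{i,t}}$. This gives the recursion for $\Gamma_t$. For \eqref{eq:descent}, expand $\norm{x_{i,t+1}-z}^2\le\norm{x_i'-\eta_{i,t}g_{i,t}-z}^2$ and sum over $i$. Then use $\sum_i\norm{x'_i-z}^2\le\Delta_t(z)$ and $\sum_i\norm{x_i'-x_{i,t}}^2\le4\Gamma_t^2$. \qed
\end{proof}

\subsection{Limit dynamics}

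\begin{proof}[of Theorem~\ref{thm:limit}]
Constants may depend on the instance, $W$ and $r_\epsilon$, but not on $t$ or $t_0$. By smoothness, the difference quotient in $g_{i,t}$ equals $\ip{\nabla F_i(x_{i,t};\xi_{i,t})}{v_{i,t}}+O(\mu_t)$. Therefore
\begin{equation}\label{eq:moments}
\E_tg_{i,t}=\nabla f_i(x_{i,t})+O(\mu_t),\qquad \E_t\norm{g_{i,t}}^2=d\,s_i(x_{i,t})^2+O(\mu_t).
\end{equation}

\emph{Good events.} Let $\mathcal G_t$ be the event that, for all $i$ and all $t\le t'\le t+2m_t^{5/8}$,
\begin{gather*}
\Bigl|\sum_{j<t}\bigl(\norm{g_{i,j}}^2-\E_j\norm{g_{i,j}}^2\bigr)\Bigr|\le m_t^{2/3},\\
\Bigl|\sum_{t\le j<t'}r_j\ip{g_{i,j}-\E_jg_{i,j}}{x_{i,j}-X(a_t)}\Bigr|\le m_t^{3/8}.
\end{gather*}
Both sums are martingales with bounded increments. The maximal Azuma inequality gives $\Prob(\mathcal G_t^c)\le C\exp(-cm_t^{1/8})$. So almost surely all but finitely many $\mathcal G_t$ hold, and the probability that all of them hold tends to one as $t_0\to\infty$. The estimates below are valid for all large $t$ in the first situation. In the second they are valid for all $t\ge0$, once $t_0$ is large.

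By \eqref{eq:moments} and $\mathcal G_t$,
\begin{equation}\label{eq:accum}
m_ta_{i,t}=t_0+\sum_{j<t}s_i(x_{i,j})^2+O(m_t^{2/3}).
\end{equation}
Thus $a_t$ lies in the box $\mathcal B:=[\frac12\min\{1,\underline s^2\},\,2\max\{1,L^2\}]^n$. This box is forward invariant for \eqref{eq:ode}, and $X$ and $S$ are Lipschitz on it by \eqref{eq:stability}. It follows that $\eta_{i,t}$ and $E_t$ are $O(m_t^{-1/2})$, and so is $\Gamma_t$ by \eqref{eq:consensus}.

\emph{The iterates track $X(a_t)$.} Fix $t$ and put $m=m_t$, $z=X(a_t)$ and $\Delta_j=\Delta_j(z)$. Take an integer $N\in[m^{5/8},2m^{5/8}]$. For $t\le j<t+N$ we have $G_{i,j}=dma_{i,t}+O(N)$, so
\[
\eta_{i,j}=\frac{r_j}{\sqrt{dm}}\,a_{i,t}^{-1/2}+O\bigl(m^{-1/2}(\varrho_j+N/m)\bigr).
\]
The point $z$ minimizes the strongly convex function $\sum_ia_{i,t}^{-1/2}f_i$ over $\cX$. Replacing each $x_{i,j}$ by $\bar x_j$ costs $O(\Gamma_j)$, so
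\[
\sum_ia_{i,t}^{-1/2}\ip{\nabla f_i(x_{i,j})}{x_{i,j}-z}\ge c\Delta_j-Cm^{-1/2}.
\]
Insert these two estimates and \eqref{eq:moments} into \eqref{eq:descent}. For $t\le t_1\le t_2\le t+N$, summation gives
\begin{equation}\label{eq:window}
\Delta_{t_2}+cm^{-1/2}\sum_{t_1\le j<t_2}\Delta_j\le\Delta_{t_1}+Cm^{-1/8}.
\end{equation}
Here the accumulated errors are $O(N/m)$ from $E_j$ and $\Gamma_j$, $O(m^{-1/2})$ from $\varrho_j$, $O(N^2m^{-3/2})$ from freezing the accumulators, $O(\sqrt{N/m})$ from $\mu_j$, and $O(m^{-1/8})$ from the martingale in $\mathcal G_t$.

Applied to the whole window, \eqref{eq:window} yields a time $t_1$ in it with $\Delta_{t_1}=O(\sqrt m/N)=O(m^{-1/8})$. Applied from $t_1$ onward, it gives $\Delta_{t+N}=O(m^{-1/8})$. Also $\norm{a_{t+N}-a_t}=O(N/m)$. Given $t'$, use this with $N=\lceil m_{t'}^{5/8}\rceil$ and $t=t'-N$ to obtain
\begin{equation}\label{eq:track}
\max_i\norm{x_{i,t'}-X(a_{t'})}=O(m_{t'}^{-1/16}).
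\end{equation}
In the second situation, this excludes only the first $O(t_0^{5/8})$ rounds.

\emph{The accumulators follow the flow.} Equations \eqref{eq:accum} and \eqref{eq:track} give
\begin{equation}\label{eq:integral}
m_ta_t=t_0\one+\sum_{j<t}S(a_j)+O(m_t^{15/16}).
\end{equation}
The curve $Y(m):=m\Psi_{\log(m/m_t)}(a_t)$ solves $Y'(m)=S(Y(m)/m)$ with $Y(m_t)=m_ta_t$. For $m_t\le m_{t'}\le e^Hm_t$, the differences $d_j:=\norm{m_ja_j-Y(m_j)}$ therefore satisfy
\[
d_{t'}\le C\sum_{t\le j<t'}d_j/m_j+C_Hm_t^{15/16}.
\]
The discrete Gr\"onwall inequality gives $e_t(H)\le C'_Hm_t^{-1/16}$. This proves (b) and the first sentence of (a).

If the iterates converge to $x_\infty$, then $a_{i,t}\to s_i(x_\infty)^2$ by \eqref{eq:accum}. By \eqref{eq:track}, $x_\infty$ minimizes $\sum_if_i/s_i(x_\infty)$, so it is balanced. \qed
\end{proof}

\subsection{Construction of the losses}

\begin{proof}[of Lemma~\ref{lem:realize}]
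The idea is to give the gradients components in the $y$-plane that cancel in the weighted sum but change the individual norms.

For $c$ near $\one\in\R^n$, there are vectors $P_1(c),\dots,P_n(c)\in\R^2$, depending smoothly on $c$, with
\[
\norm{P_i(c)}=c_i,\qquad\textstyle\sum_iP_i(c)=0 .
\]
To see this, write $P_i=c_i(\cos\vartheta_i,\sin\vartheta_i)$ and start from the regular polygon $\vartheta_i=2\pi i/n$. Since $n\ge3$, the derivatives of $\sum_iP_i$ in $\vartheta_1$ and $\vartheta_2$ are linearly independent, so the implicit function theorem applies.

Let $q_j:=\bm e_j-\frac1n\one$ for $j\le k$, and $q_n:=-\frac1n\one$. Then $\sum_i\lambda_i(u)q_i=u$. On $Q_{2\rho}$ define
\[
c_i(u):=n\lambda_i(u)\sqrt{\phi_i(u)^2-\theta^2\norm{u-q_i}^2},\qquad
b_i(u):=\frac{\chi(u)\,P_i(c(u))}{n\lambda_i(u)},
\]
where $\chi$ is a smooth cutoff that equals one on $Q_\rho$ and is supported in the interior of $Q_{2\rho}$. Since $c(u)=\one+O(\theta)$, these are well defined for $\theta$ small in terms of $n$. Extend $b_i$ by zero, and define $b_i^0$ in the same way from $\phi^0$.

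Each $b_i(u)$ is a fixed smooth function of $(u,\phi(u))$. So, with $C=C(n,\rho,B)$, the map $b_i^0$ and its first two derivatives are bounded by $C$. The map $b_i^1:=b_i-b_i^0$ and its first two derivatives are bounded by $Ch$, $C$ and $C/h$, respectively. With the sine acting coordinatewise, set
\[
f_i(u,y):=\frac\theta2\norm{u-q_i}^2+\frac K2\norm y^2
+\Bigl\langle\kappa\sin\frac y\kappa,\,b_i^0(u)\Bigr\rangle
+\Bigl\langle\kappa h\sin\frac y{\kappa h},\,b_i^1(u)\Bigr\rangle .
\]
After enlarging $C$, the Hessian of the last two terms has $uu$-, $uy$- and $yy$-blocks of norm at most $C\kappa$, $C$ and $C/\kappa$. Choose $\kappa=\theta/(4C)$ and $K=C/\kappa+4C^2/\theta+\theta$. Then (a) follows from the inequality $2Cab\le\frac\theta4a^2+\frac{4C^2}\theta b^2$.

We have $\nabla f_i(u,0)=(\theta(u-q_i),\,b_i(u))$. For $u\in Q_\rho$, this vector has norm $\phi_i(u)$, and $\sum_i\lambda_i(u)\nabla f_i(u,0)=0$. This proves (b). Part (c) is visible from the formula. \qed
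\end{proof}

\begin{proof}[of Theorem~\ref{thm:universal}]
\emph{The instance.} Let $\rho=\theta/10$, and choose $\ell>0$ such that $Q_\rho$ contains the ball of radius $2\ell$ about the origin. We realize the field $\widetilde V(u):=\nu\ell V(u/\ell)$, for small $\nu$. At the end we replace $f_i(x)$ by $f_i(\ell x)/\ell$ and $\cX$ by $\cX/\ell$. This preserves gradient norms and turns $\widetilde V$ into $\nu V$.

Put $J_i(u):=\lambda_i(u+\widetilde V(u))-\lambda_i(u)$, so that $\sum_iJ_i=0$, and
\[
\phi_i(u):=\frac{\sqrt{1-2J_i(u)/\lambda_i(u)}}{n\lambda_i(u)} .
\]
For small $\nu$, these functions take values in $[1-\theta,1+\theta]$ on $Q_{2\rho}$. Apply Lemma~\ref{lem:realize} with $\phi^0=\phi$ and $h=1$. Let $\cX:=Q_\rho\times[-b,b]^2$, with $b>0$ small. Then the gradient norms on $\cX$ lie in $[0.99,1.01]$, Assumptions~\ref{ass:domain}--\ref{ass:regular} hold, and $x^\star=0$ because $\lambda(0)$ is uniform.

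\emph{The flow.} Consider the convex cone
\[
\mathcal K:=\{a\in(0,\infty)^n:\ (1-\rho)^2a_j\le a_n\le(1+\rho)^2a_j\text{ for all }j\le k\}.
\]
It has coordinates $(Z,u)\in(0,\infty)\times Q_\rho$ given by $a_i^{-1/2}=nZ\lambda_i(u)$. By Lemma~\ref{lem:realize}(b), $X(a)=(u,0)$ and $S_i(a)=\phi_i(u)^2$ on $\mathcal K$. Thus \eqref{eq:ode} reads
\[
\frac{d}{d\tau}\bigl(Z\lambda_i\bigr)=\frac{Z\lambda_i}2\bigl(1-n^2Z^2\lambda_i^2\phi_i^2\bigr)
=\frac{Z\lambda_i}2(1-Z^2)+Z^3J_i .
\]
Summing over $i$ and substituting back gives
\begin{equation}\label{eq:reduced}
\dot Z=\tfrac12Z(1-Z^2),\qquad \dot u=Z^2\widetilde V(u).
\end{equation}
Since $\widetilde V(u)=-\nu u$ for $\norm u\ge\ell$, the cone $\mathcal K$ is forward invariant. Moreover $Z\to1$, uniformly for initial values in compact subsets of $(0,\infty)$.

\emph{The algorithm enters $\mathcal K$.} For $u\in Q_\rho$, we have $1/(n\phi_i)=\lambda_i+J_i+O(\nu^2)$. So the weights at $(u,0)$ are $\lambda(u')$ with $u'=u+\widetilde V(u)+O(\nu^2)$. For small $\nu$, the point $u+\widetilde V(u)$ is in $Q_\rho$, at distance at least $\nu\ell$ from its boundary. If $\norm u\ge\ell$, this follows by convexity because the point equals $(1-\nu)u$. Otherwise the point has norm at most $3\ell/2$. Hence $(\phi_i(u)^2)_i$ is interior to $\mathcal K$ for small $\nu$.

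Decrease $b$ so that $(s_i(x)^2)_i$ is interior to $\mathcal K$ for every $x\in\cX$. The convex hull of these vectors is a compact subset of the interior of $\mathcal K$. By \eqref{eq:integral}, $a_t$ approaches this hull, so almost surely $a_t\in\mathcal K$ for all large $t$.

\emph{Part (a).} Let $(Z_t,u_t)$ be the coordinates of $a_t$. Since $a_t\in\mathcal B$ eventually, Theorem~\ref{thm:limit}(a) with arbitrarily large $H$ and the first equation of \eqref{eq:reduced} give $Z_t\to1$. The same theorem gives $x_{i,t}-(u_t,0)\to0$. The claim follows from $e_t(H)\to0$, the second equation of \eqref{eq:reduced}, and continuous dependence on initial values.

\emph{Part (b).} The attractor lies in the closed unit ball, since backward orbits outside that ball are unbounded. By \eqref{eq:reduced}, $\mathcal A':=\{Z=1,\ u\in\ell\mathcal A\}$ uniformly attracts a compact neighborhood $U$ of itself. It also attracts $a_0=\one$, whose coordinates are $(1,0)$. Choose $\epsilon'>0$ such that $U$ contains all points within $2\epsilon'$ of $\mathcal A'$. Choose $H\ge2$ such that $\Psi_\tau(U\cup\{\one\})$ is within $\epsilon'$ of $\mathcal A'$ for all $\tau\ge H-1$.

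For $t_0\ge1$, there are rounds $0=t^{(0)}<t^{(1)}<\cdots$ along which $\log m_t$ has increments in $[H-1,H]$. On the event $\sup_te_t(H)\le\epsilon'$, induction gives $a_{t^{(j)}}\in U$ for all $j\ge1$. By Theorem~\ref{thm:limit}(b), the probability of this event tends to one.

Now fix any $H'$. Each large $t$ has a $j$ with $\log(m_t/m_{t^{(j)}})\in[H',H'+H]$. Theorem~\ref{thm:limit}(a) then gives
\[
\limsup_t\dist(a_t,\mathcal A')\le\sup_{\tau\ge H',\,a\in U}\dist(\Psi_\tau(a),\mathcal A').
\]
Letting $H'\to\infty$ proves (b).

\emph{Part (c).} The stated points are interior by construction. Since $u'\in Q_\rho$, the point $(u,0)$ is balanced exactly when $u'=u$, that is, when $J_i/\lambda_i$ does not depend on $i$. As $\sum_iJ_i=0$, this means $J=0$, or $\widetilde V(u)=0$. \qed
\end{proof}

\begin{proof}[of Corollary~\ref{cor:cycle}]
Apply Theorem~\ref{thm:universal} to the field of Section~5, and take $\gamma$ so small that $t_0=r_\epsilon^2/(d\gamma^2)$ makes the probability in part (b) at least $1-\delta$. On that event the iterates approach the circle. No point of the circle is balanced, so by continuity the balance gap stays away from zero. By Theorem~\ref{thm:limit}(a), there is no limit.

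The first coordinate of each $x_{i,t}$ has lower limit at least $\frac18$. So does that of $\tilde x_t:=\sum_{j<t}r_j\bar x_j/R_t$, where $R_t:=\sum_{j<t}r_j$. The output of \cite{dpoem} is $\tilde x_{t^*}$, where $t^*\le T$ maximizes $R_t/r_t$. We have $t^*\ge R_{t^*}/r_{t^*}\ge Tr_\epsilon/D\to\infty$. Since $x^\star=0$, strong convexity bounds the lower limits of all these function gaps by a positive constant. For $\delta=\frac1{10}$, the expected gap of the output therefore cannot tend to zero, even after conditioning on events of probability at least $\frac9{10}$. \qed
\end{proof}

\subsection{Complexity of balanced points}

\begin{proof}[of Theorem~\ref{thm:oracle}(a)]
A nonconstant rule is $C^2$ with nonzero derivative near some point. By rescaling the losses we may take this point to be $1$. For small $\rho\le\theta$, there is then a $C^2$ function $\psi:[-\rho,\rho]\to[1-\theta,1+\theta]$ with
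\[
\omega(\psi(\zeta))=(1+\zeta)\,\omega(1).
\]
The ratios $\zeta_j(u):=\lambda_j(u)/\lambda_n(u)-1$ define a diffeomorphism from $Q_{2\rho}$ onto $[-2\rho,2\rho]^k$. It maps $Q_\rho$ onto $[-\rho,\rho]^k$.

\emph{A smooth Brouwer map.} Let $\mathsf b$ be a discrete Brouwer function on $\{-N,\dots,N\}^k$, and set $h:=\rho/(4N)$. Extend $\mathsf b$ to $\mathbb Z^k$ by clamping each coordinate of its argument to $[-N,N]$. Take a smooth function $\chi_0\ge0$, supported in $[-\frac34,\frac34]$, whose integer translates sum to one. Take also a smooth odd function $\chi_1$ with $\chi_1(\zeta)=\zeta$ for $|\zeta|\le\rho/4$ and $0\le\chi_1(\zeta)\le\min\{\zeta,\rho/2\}$ for $\zeta\ge0$. Define
\[
I(\zeta):=\sum_{z\in\mathbb Z^k}\mathsf b(z)\prod_j\chi_0(\zeta_j/h-z_j),\qquad
\Phi_j(\zeta):=\chi_1(\zeta_j)+hI_j(\zeta).
\]
Then $\norm{\Phi}_\infty\le3\rho/4$. Near $\zeta$, the map $I$ involves only the at most $2^k$ \emph{corners} $z$ with $\norm{z-\zeta/h}_\infty<1$.

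Any two corners are at $\ell_\infty$-distance at most one, so their values are never opposite unit vectors. Hence $\norm{I(\zeta)}_1=1$ if no corner is a zero of $\mathsf b$. If $\zeta_j>\rho/4$, every corner has $z_j\ge N$, so both $I_j(\zeta)$ and $\chi_1(\zeta_j)-\zeta_j$ are nonpositive. The case $\zeta_j<-\rho/4$ is symmetric. The two terms of $\Phi(\zeta)-\zeta$ thus never cancel, and
\begin{equation}\label{eq:corner}
\norm{\Phi(\zeta)-\zeta}_1\ge h\quad\text{unless some corner is a zero of }\mathsf b .
\end{equation}

\emph{The instance.} Set $\phi_j(u):=\psi(\Phi_j(\zeta(u)))$ for $j\le k$, and $\phi_n:=1$. Define $\phi^0$ in the same way with $I=0$. Derivatives of $I$ of order $l$ are $O(h^{-l})$, so Lemma~\ref{lem:realize} applies with $B$ independent of $N$ and $\mathsf b$.

At $(u,0)$ with $u\in Q_\rho$, the weights satisfy $p_j/p_n=1+\Phi_j(\zeta(u))$. By smoothness, for small $y$ the weights at $(u,y)$ are $\lambda(u')$, where
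\begin{equation}\label{eq:response}
\zeta(u')=\Phi(\zeta(u))+O(\norm y).
\end{equation}
Take $\cX:=Q_\rho\times[-b,b]^2$, with $b$ small and independent of $N$ and $\mathsf b$. Then $u'$ is always interior to $Q_\rho$, and $s_i\in[\frac12,2]$ on $\cX$. Assumptions~\ref{ass:domain}--\ref{ass:regular} hold with constants depending only on $n$ and $\omega$.

\emph{The reduction.} The minimizer of $f_{p(u,y)}$ is the interior point $(u',0)$, so
\[
\gap(u,y)\ge\tfrac\theta4\bigl(\norm{u-u'}^2+\norm y^2\bigr).
\]
By \eqref{eq:response}, an $\eps$-balanced point satisfies $\norm{\Phi(\zeta(u))-\zeta(u)}_1\le C\sqrt\eps$. This is less than $h$ for $N=\lfloor c/\sqrt\eps\rfloor$ with $c$ small. By \eqref{eq:corner}, checking $2^k$ corners then reveals a zero of $\mathsf b$. By Lemma~\ref{lem:realize}(c), every oracle call can be answered with $2^k$ evaluations of $\mathsf b$. Lemma~\ref{lem:brouwer}(a) gives the lower bound $\Omega(N^{k-1})=\Omega(\eps^{-(n-2)/2})$. \qed
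\end{proof}

\begin{proof}[of Theorem~\ref{thm:oracle}(b)]
Let $R\ge1$ bound the oscillation of $\log\omega$ on $[\underline s,L]$. For $\zeta\in[-R,R]^k$, let $q(\zeta)$ be the probability vector proportional to $(e^{\zeta_1},\dots,e^{\zeta_k},1)$, and let $x(\zeta)$ minimize $f_{q(\zeta)}$ over $\cX$. By \eqref{eq:stability},
\[
\Phi_j(\zeta):=\log\omega(s_j(x(\zeta)))-\log\omega(s_n(x(\zeta)))
\]
defines a Lipschitz self-map of $[-R,R]^k$. Projected gradient descent computes $x(\zeta)$ to within $\eps$ with $O(\log(1/\eps))$ calls.

Let $\widetilde\Phi$ be the multilinear interpolation of the resulting approximate values of $\Phi$ on a grid of mesh $\Theta(\sqrt\eps)$. It is a self-map with Lipschitz constant $O(1)$, and it lies within $O(\sqrt\eps)$ of $\Phi$. One evaluation costs $O(\log(1/\eps))$ calls. By Lemma~\ref{lem:brouwer}(b), the stated budget suffices to find $\zeta$ with $\norm{\Phi(\zeta)-\zeta}=O(\sqrt\eps)$.

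Put $x=x(\zeta)$, $q=q(\zeta)$ and $p=p(x)=q(\Phi(\zeta))$, and let $x'$ minimize $f_p$. Since $f_q(x)\le f_q(x')$,
\[
\gap(x)\le(f_p-f_q)(x)-(f_p-f_q)(x')\le L\norm{p-q}_1\norm{x-x'}=O(\eps).
\]
The gap is Lipschitz on $\cX$, so the computed approximation of $x$ is $O(\eps)$-balanced. Rescaling $\eps$ completes the proof. \qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:ppad}]
We reduce from Lemma~\ref{lem:threshold}.

(a) Fix a rational $s_*>0$ and a compact interval around it, contained in $[s_*/2,2s_*]$, on which $\omega$ is $C^2$ and $\omega'\ne0$. Use $n=m+1$ agents, indexed by $0,\dots,m$, and variables $(u,y)\in[0,1]^m\times[0,1]$. Set
\[
\ell_0:=s_*,\qquad \ell_j(u):=s_*+\frac{c_1}m\bigl(\Sigma_j(u)-\tfrac12\bigr).
\]
The rational constant $c_1$ has the sign of $\omega'(s_*)$, and is so small that all $\ell_j$ stay in the middle half of the interval. With $\kappa=c_2/m^2$ for a small rational $c_2>0$, let
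\[
f_j:=\kappa u_j+\frac{(y+\kappa^2\ell_j(u))^2}{2\kappa^2}\quad(j\ge1),\qquad
f_0:=-\kappa\sum_ju_j+\frac{(y+\kappa^2\ell_0)^2}{2\kappa^2}.
\]
These are convex quadratics with $\partial_yf_i=y/\kappa^2+\ell_i\ge s_*/2$ on the cube.

Let $(u,y)$ be $\kappa^3$-balanced, with weights $p$. Lowering $y$ to zero decreases $f_p$ by at least $s_*y/2$, so $y=O(\kappa^3)$. Hence $s_i(u,y)=\ell_i(u)+O(\kappa\sqrt m)$.

Suppose that $\Sigma_j(u)>\frac12+\eps_0$. Then $\omega(\ell_j(u))-\omega(\ell_0)=\Omega(1/m)$. For small $c_2$, this gives $p_j-p_0\ge c_3/m^2$, with $c_3>0$ independent of $c_2$. With $p$ and $y$ held fixed, at every point of $[0,1]^m$ we have
\[
\partial_{u_j}f_p=\kappa(p_j-p_0)+O(\kappa^2)\ge\kappa^2,
\]
again for small $c_2$. Lowering $u_j$ to zero thus decreases $f_p$ by at least $\kappa^2u_j$, so $u_j\le\kappa\le\eps_0$. The case $\Sigma_j(u)<\frac12-\eps_0$ is symmetric. Therefore $u$ solves the threshold game, and $\kappa^3=\Theta(n^{-6})$.

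(b) Let $n=m$ and $B=12m(m+1)/\eps_0^2$. With a uniform sign $\xi$, set
\[
F_j(x;\xi):=\tfrac12\bigl(\Sigma_j(x)-\tfrac12+\eps_0(x_j-\tfrac12)\bigr)^2+\xi\Bigl(x_j+B\sum_{l\ne j}x_l\Bigr).
\]
All partial derivatives of the $f_i$ have magnitude at most $2(m+1)$ on the cube. So the agents $i\ne j$ contribute at most $2m(m+1)/B=\eps_0^2/6$ to $A_j$ in absolute value.

If $\Sigma_j(x)>\frac12+\eps_0$, then $\partial_jf_j\ge\eps_0^2/2$, and agent $j$ contributes $\partial_jf_j/\sqrt{1+(\partial_jf_j)^2}\ge\eps_0^2/3$. Hence $A_j(x)\ge\eps_0^2/6$. Take $z$ equal to $x$ except that $z_j=0$. For $c=\eps_0^3/6$, the required inequality gives $x_j\le\eps_0$. The other case is symmetric. \qed
\end{proof}

\subsection{Pareto guarantee}

\begin{proof}[of Theorem~\ref{thm:pareto}]
Here $C$ denotes absolute constants. We have $\log(D/r_\epsilon)\le\Lambda$ and
\[
\sum_{t<T}\frac{\norm{g_{i,t}}^2}{G_{i,t}}\le\log\frac{G_{i,T-1}}{r_\epsilon^2}\le2\Lambda .
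\]
Also $\bar r_{i,t}^2\le nDr_t$. Since $r_t$ is nondecreasing, \eqref{eq:consensus} and Young's convolution inequality give
\begin{equation}\label{eq:sums}
\sum_{t<T}\frac{E_t^2}{r_t}\le2n^2D\Lambda,\qquad
\sum_{t<T}\frac{\Gamma_t^2}{r_t}\le\frac{2n^2D\Lambda}{(1-\sigma)^2}.
\end{equation}

\emph{Weights of a block.} Put $U_t:=\sum_iG_{i,t-1}^{-1/2}$. For a block of rounds $t_1\le t<t_2$, define
\[
p_i:=\frac{G_{i,t_1-1}^{-1/2}}{U_{t_1}},\qquad
\vartheta:=\log\frac{r_{t_2}}{r_{t_1}}+\log\frac{U_{t_1}}{U_{t_2}},
\]
where $r_T$ comes from one more radius update. Let $z$ be the least-norm minimizer of $f_p$ over $\cX$. Both $p$ and $z$ are determined before the block starts.

The numbers $\vartheta$ are nonnegative, and their sum over the blocks is at most $2\Lambda$. So at most $2\Lambda$ blocks have $\vartheta>1$, and for those we use $\Par\le LD$. In every other block,
\begin{equation}\label{eq:mismatch}
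\sum_i\Bigl|\frac{\eta_{i,t}}{r_{t_1}U_{t_1}}-p_i\Bigr|
\le\max_i\Bigl|\frac{\bar r_{i,t}}{r_{t_1}}-1\Bigr|+1-\frac{U_{t_2}}{U_{t_1}}
\le3\Bigl(\frac{\varrho_t}{r_t}+\vartheta\Bigr).
\end{equation}
As in \cite{dog}, the radii also control the distance traveled:
\begin{equation}\label{eq:travel}
\Delta_{t_1}(z)-\Delta_{t_2}(z)\le2D\sum_i(\hat r_{i,t_1}+\hat r_{i,t_2})\le8nDr_{t_1}.
\end{equation}

\emph{Concentration.} The difference quotient in $g_{i,t}$ is an odd $L$-Lipschitz function of $v_{i,t}$. By concentration on the sphere, used as in \cite{shamir}, it has conditional sub-Gaussian norm at most $CL/\sqrt d$. Similarly, $\ip{v_{i,t}}{x_{i,t}-z}$ has sub-Gaussian norm at most $CD/\sqrt d$. So $\ip{g_{i,t}}{x_{i,t}-z}$ has conditional subexponential norm at most $CLD$ \cite{vershynin}. By union bounds and the martingale Bernstein inequality, the following hold with probability at least $1-\delta$, for all agents, rounds and blocks:
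\begin{gather*}
\norm{g_{i,t}}\le CL\sqrt{d\Lambda},\qquad|\ip{g_{i,t}}{x_{i,t}-z}|\le CLD\Lambda,\\
\Bigl|\sum_{t_1\le t<t_2}\sum_ip_i\ip{g_{i,t}-\E_tg_{i,t}}{x_{i,t}-z}\Bigr|\le CLD\Lambda\sqrt N .
\end{gather*}
In particular $1/U_{t_1}\le CL\sqrt{dT\Lambda}/n$, because $r_\epsilon^2\le L^2T$.

\emph{One block.} The mean $\E_tg_{i,t}$ is the gradient at $x_{i,t}$ of $f_i$ averaged over a ball of radius $\mu_{i,t}$ \cite{shamir}. This average is convex and lies between $f_i$ and $f_i+L\mu_t$. Hence
\[
\sum_ip_i\ip{\E_tg_{i,t}}{x_{i,t}-z}\ge f_p(\bar x_t)-f_p(z)-L(\Gamma_t+\mu_t).
\]
The block average $\hat x$ satisfies $N\Par(\hat x)\le\sum_t(f_p(\bar x_t)-f_p(z))$. Sum \eqref{eq:descent} over a block with $\vartheta\le1$, divide by $2r_{t_1}U_{t_1}$, and use \eqref{eq:mismatch} and \eqref{eq:travel}. With sums over the block, we obtain
\begin{align*}
N\Par(\hat x)\le{}&CL\sqrt{dT\Lambda}\Bigl(D+\frac1n\sum_t\frac{E_t^2+E_t\Gamma_t}{r_t}\Bigr)\\
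&+CLD\Lambda\Bigl(N\vartheta+\sqrt N+\sum_t\frac{\varrho_t}{r_t}\Bigr)+L\sum_t(\Gamma_t+\mu_t).
\end{align*}

\emph{All blocks.} By \eqref{eq:sums} and the Cauchy--Schwarz inequality,
\[
\sum_{t<T}\frac{E_t^2+E_t\Gamma_t}{r_t}\le\frac{4n^2D\Lambda}{1-\sigma},\qquad
\sum_{t<T}\Gamma_t\le\frac{nD\sqrt{2\Lambda T}}{1-\sigma}.
\]
Moreover $\sum_{t<T}\mu_t\le2D\sqrt{dT}$ and $\sum_t\varrho_t/r_t\le n\Lambda/(1-\sigma)$. Add the bounds for all blocks, divide by $T$, and use $N^{-1/2}\le M\sqrt{d/T}$. This gives the theorem. \qed
\end{proof}

\end{document}
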